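\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1.25in]{geometry}

\newtheorem{cond}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf On Calibration of Quasi-Posteriors under Partial Identification: A Dichotomy for Analytic Moment Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
A moment-based quasi-posterior uses a prior for a structural parameter and a slack parameter, and leaves the rest of the data distribution unspecified. We ask whether it is calibrated when these parameters are drawn from the prior. For convex models with analytic population moments, and smooth priors on bounded full-dimensional regions, we prove a dichotomy. If the parameters determine the population moment function, a Jacobian-weighted GMM quasi-posterior is asymptotically calibrated, however the rest of the distribution is chosen. Otherwise, arbitrarily near every prior in total variation there is one for which the worst-case coverage of equal-tailed credible intervals is arbitrarily small. In that case every consistent procedure can also be made nearly certain, along a subsequence, of a hypothesis of arbitrarily small prior probability. For GMM in a bounded linear model with one regressor and one instrument, the least such probability has order $1/\log n$. With $k$ instruments, a sharp version of Markov's inequality for the quasi-posterior is equivalent to the Kakeya maximal conjecture in $\R^{k+1}$. Level sets of the unnormalized GMM quasi-posterior keep their coverage on both sides of the dichotomy.\\

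\begin{small}
\noindent{\it Some key words:} Calibration, generalized method of moments, Kakeya maximal function, partial identification, quasi-posterior, reduced form.\\
\end{small}
MSC2020 Classification Codes: 62F15, 62A01, 42B25.

\section{Introduction}

This paper is about the meaning of the probabilities that quasi-Bayesian methods report under partial identification. The attraction of these methods is that they need only moment conditions and a prior for finitely many parameters (Kim 2002, Chernozhukov and Hong 2003). Under point identification, the features of the data distribution that are left out do no harm. An efficiently weighted quasi-posterior gives intervals with correct limiting coverage at every regular data distribution, and hence under any prior for those features.

Under partial identification one writes the moment conditions as $E_Pm(W,\theta)=\lambda$. The slack $\lambda$ represents a moment inequality or a bias, and one chooses a prior density $p(\lambda,\theta)$ (Liao and Jiang 2010). Put $\lambda_P(\theta)=E_Pm(W,\theta)$. Jiang (2017) proved that the quasi-posterior of $\theta$ converges in total variation to a density proportional to
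\begin{equation}\label{limit}
\tau_P(\theta)\,p(\lambda_P(\theta),\theta),
\end{equation}
where $\tau_P=1$ for the generalized method of moments (GMM). Credible intervals then no longer have frequentist coverage (Moon and Schorfheide 2012). A genuine posterior retains a different guarantee: its statements are correct on average when the parameter is drawn from the prior. This is a main argument for Bayesian intervals in unidentified models (Gustafson and Greenland 2009).

We determine when a quasi-posterior has this guarantee. Draw $(\lambda,\theta)$ from the prior, choose any $P$ in the model that satisfies the moment condition, and sample from $P$. We call such a scheme a {\em completion} of the prior. Everything that the analyst has assumed is true under every completion. We say that the model has a {\em reduced form} if $(\lambda,\theta)$ determines the whole function $\lambda_P(\cdot)$.

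We assume that the model is convex, that each $\lambda_P$ is analytic, and that the prior is smooth and positive on a bounded full-dimensional region. With a reduced form, the GMM quasi-posterior, weighted by an explicit Jacobian, is asymptotically calibrated under every completion. Without one, we obtain the following results.

1. (Credible intervals.) Consider any quasi-posterior with a limit of the form (\ref{limit}) and a positive continuous $\tau_P$. Every prior can be changed by an arbitrarily small amount in total variation, with the marginal of $\theta$ held fixed, so that equal-tailed intervals have coverage near zero under a completion of the new prior. No reweighting factor of this kind therefore restores calibration.

2. (Other updating rules.) Consider any prior and any procedure that learns the relation $\lambda=\lambda_P(\theta)$. Under some completion, a fixed hypothesis of arbitrarily small prior probability receives average probability near one for infinitely many sample sizes. We also give a restriction on procedures that report only on $\theta$.

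3. (Sample size.) For GMM with finite second moments, such a hypothesis can have prior probability $O(1/\log n)$ at sample size $n$. This order is exact in a bounded linear model with one regressor and one instrument. With $k$ instruments, the corresponding sharp inequality is equivalent to the Kakeya maximal conjecture in $\R^{k+1}$.

4. (Valid use of the prior.) Cutting the {\em unnormalized} GMM quasi-posterior at a height computed from the prior gives exact limiting coverage under every completion, provided the prior density has no plateau at that height.

\subsection{Related works.}

Poirier (1998) and Moon and Schorfheide (2012) study likelihoods that depend on a reduced form parameter only. Jiang (2017) extends their limit theory in two directions: to quasi-likelihoods, and to models without such a parameter. Our results are consistent with his theorem and take its conclusion as a starting point. They show that calibration survives the first extension, up to a Jacobian, and is lost in the second.

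Priors on the slack are also used to describe misspecification; see Conley, Hansen and Rossi (2012), Chernozhukov, Hansen, Kong and Wang (2025), and Andrews, Barnhard and Carlson (2026). These papers include average coverage results under their own specifications of how the data arise. Andrews and Mikusheva (2022) obtain a GMM quasi-posterior as a limit of posteriors under particular Gaussian process priors. We ask what follows from the prior and the moment conditions alone. Our test of validity is that of Monahan and Boos (1992), which Lazar (2003) applied to empirical likelihood.

The closest qualitative result concerns finite sample spaces. Conditioning on a reported set is correct under coarsening at random (Heitjan and Rubin 1991). Gr\"unwald and Halpern (2003) show that this holds for all reporting mechanisms exactly when the possible sets are disjoint. Here the sets are the graphs of the functions $\lambda_P$, and disjointness is the reduced form. We add that any overlap makes the worst-case failure total, that no consistent procedure avoids it, and that its speed is a Kakeya problem. The brittleness results of Owhadi, Scovel and Sullivan (2015) address a different question: they concern genuine posteriors, which remain calibrated under their own priors.

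The planar construction in Lemma \ref{plane} is a finite version of the set of Nikodym (1927), and uses the binary digit device found in Keich (1999). The main step of our argument is Lemma \ref{select}. It finds this planar geometry inside every model satisfying our conditions that has no reduced form, however nonlinear the moments are.

\section{Examples}

The examples other than Section \ref{iv} are taken from Jiang (2017). Section \ref{verify} checks our conditions for all of them.

\subsection{Rounded data}

Here $m=\theta-W$ and $0<\lambda<1$. The parameters determine $EW=\theta-\lambda$, and hence the function $\lambda_P$. There is a reduced form with a constant Jacobian, and the GMM quasi-posterior is asymptotically calibrated under every completion.

\subsection{Endogenous regression with biased error}

Let $m=Y-g(X\theta)$, where $g$ is analytic and nonconstant and $\lambda$ is the mean error. The parameters do not determine $Eg(X\theta')$ at other points $\theta'$. There is no reduced form, even if $g$ is linear.

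\subsection{Linear regression with imperfect instruments}\label{iv}

Let $m=Z(Y-X\theta)$, with scalar $X$ and $Z\in\R^k$. Then $\lambda_P(\theta)=\mu-B\theta$, where $\mu=EZY$ and $B=EZX$. The pair $(\mu,B)$ is identified, but it is not a function of the parameters that carry the prior. So there is no reduced form in our sense.

The difficulty is already visible when a standard normal prior on $\R^{k+1}$ is inserted in (\ref{limit}), with $\tau_P=1$. The limit is normal, with mean $B^T\mu/(1+\|B\|^2)$ and variance $1/(1+\|B\|^2)$. The standardized position of the true $\theta$ is
$$
(\theta-B^T\lambda)\big/\sqrt{1+\|B\|^2}.
$$
This is standard normal if $B$ is independent of $(\lambda,\theta)$, an extra assumption of the kind made by Koles\'ar et al.\ (2015). Its square is at most $\theta^2+\|\lambda\|^2$, with equality when $B=-\lambda/\theta$. The worst-case coverage of the limiting $95\%$ interval is therefore $\Pr(\chi^2_{k+1}\le 1.96^2)$. For $k=1,3,9$ this is about $0.85$, $0.57$ and $0.05$.

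\subsection{Interval regression and interval quantile regression}

Suppose the response is known only to lie in $[L,U]$, and $Z$ is a positive scalar instrument. For the mean and for the $q$th quantile, respectively, take
\begin{align*}
m&=Z\big(g(X^T\theta)-L,\ U-L\big)^T,\\
m&=Z\big(q-I(U\le X^T\theta),\ I(L\le X^T\theta<U)\big)^T,
\end{align*}
with $g$ as above and $0<\lambda_1<\lambda_2$. Neither model has a reduced form. In the quantile model, adding finitely many moments and slack parameters cannot create one.

\section{A general framework}

Let $\Lambda\subset\R^k$ be a bounded open convex polytope and let $\Theta\subset\R^d$ be a bounded open set. Write $\Xi=\Lambda\times\Theta$ and $\xi=(\lambda,\theta)$. Primes denote a second point, and $|\cdot|$ applied to a set is Lebesgue measure. A {\em prior} $\Pi$ has a density $p$ that vanishes off $\Xi$ and agrees on $\Xi$ with a positive $C^\infty$ function on $\R^{k+d}$. Let $\cP$ be a set of laws of $W$, and let $m(W,\theta)\in\R^k$ be jointly measurable and integrable under each of them. We do not assume that $m$ is continuous.

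\begin{cond}\label{analytic}(On the model.)
The set $\cP$ is convex. All functions $\lambda_P$, $P\in\cP$, are real analytic on one connected open set containing $\bar\Theta$.
\end{cond}

\begin{cond}\label{attain}(On compatibility with the prior.)
For every $\lambda\in\Lambda$ and $\theta\in\bar\Theta$ there is $P\in\cP$ with $\lambda_P(\theta)=\lambda$.
\end{cond}

Let $V$ be the linear span of the functions $\lambda_P-\lambda_{P'}$. By Condition \ref{attain}, evaluation at any $\theta\in\bar\Theta$ maps $V$ onto $\R^k$. Thus $\dim V\ge k$, and there is a reduced form exactly when $\dim V=k$. In that case
\begin{equation}\label{reduced}
\lambda_P(\theta)=c(\theta)+A(\theta)\phi_P,\qquad \phi_P\in\R^k,
\end{equation}
where $J(\theta)=|\det A(\theta)|$ is positive on $\bar\Theta$.

A {\em completion} of $p$ is a joint law of $(\xi,P)$ under which $\xi\sim\Pi$ and, almost surely, $P\in\cP$ and $\lambda_P(\theta)=\lambda$. Given $(\xi,P)$, the data $W_1,\dots,W_n$ are iid from $P$. The symbols $\Pr$ and $E$ without subscripts refer to this whole scheme. The identification region is $\Theta_P=\{\theta\in\Theta:\lambda_P(\theta)\in\Lambda\}$.

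A {\em procedure} is a sequence of probability measures $Q_n$ on $\bar\Xi$ that depend measurably on the data. It may depend on the prior, but not on the completion. It is {\em consistent} if
$$
Q_n\{\xi':\|\lambda'-\lambda_P(\theta')\|>\delta\}\to0
$$
in $P$-probability, for every $\delta>0$ and every $P$ with $\Theta_P\ne\emptyset$.

The {\em GMM quasi-posterior} has density proportional to $\varphi_n(\bar m(\theta)-\lambda)p(\lambda,\theta)$, where $\bar m(\theta)=n^{-1}\sum_im(W_i,\theta)$ and $\varphi_n$ is the $N(0,I/n)$ density. Other quasi-posteriors enter only through their limits.

\begin{cond}\label{regular}(On the limit of a quasi-posterior.)
For every prior and every $P$ with $\Theta_P\ne\emptyset$, the $\theta$-marginal of $Q_n$ converges in total variation, in $P$-probability, to the density proportional to (\ref{limit}). The factor $\tau_P$ does not depend on the prior. Over mixtures of finitely many given laws with positive weights, it is positive and jointly continuous in the weights and in $\theta\in\bar\Theta$.
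\end{cond}

Let $U_n=Q_n\{\xi':\theta'_1\le\theta_1\}$ be the position of the true first coordinate of $\theta$ in the reported distribution. For a genuine posterior, $EQ_n(H)=\Pi(H)$ for every $H$, and $U_n$ is uniform if the marginal of $\theta_1$ is continuous.

\begin{thm}\label{main}
Assume Conditions \ref{analytic} and \ref{attain}. Let $p$ be a prior and let $0<\eps<1$.

(i) Suppose $\dim V=k$. Let $Q_n$ be the GMM quasi-posterior multiplied by $J(\theta)$ and renormalized. It is consistent and satisfies Condition \ref{regular}. Under every completion, $U_n$ converges in law to the uniform distribution on $[0,1]$, and $EQ_n(H)\to\Pi(H)$ for every finite union of boxes $H$.

(ii) Suppose $\dim V>k$. Take any quasi-posterior satisfying Condition \ref{regular}, and any $1\le r<\infty$. There are a prior $p^*$, with the same $\theta$-marginal as $p$ and with $\|p^*-p\|_{L^r}<\eps$, and a completion of $p^*$, such that the quasi-posterior based on $p^*$ satisfies
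$$
\liminf_{n\to\infty}\Pr(U_n<\eps)>1-\eps.
$$
In particular, for $\alpha\ge2\eps$, the equal-tailed $1-\alpha$ credible interval for $\theta_1$ eventually has coverage less than $\eps$.

(iii) Suppose $\dim V>k$. For every consistent procedure there are a completion of $p$ and a finite union of boxes $H$ such that
$$
\Pi(H)<\eps\qquad\mbox{and}\qquad\limsup_{n\to\infty}EQ_n(H)>1-\eps.
$$
\end{thm}

\begin{rem}\rm
The priors, completions and hypotheses in (ii) and (iii) do not depend on $n$. In the words of Kadane, Schervish and Seidenfeld (1996), the procedure in (iii) comes arbitrarily close to reasoning to a foregone conclusion. Both results extend at once to any larger model, so only a submodel needs to be convex and analytic.
\end{rem}

The hypothesis in (iii) involves $\lambda$. The next result applies even if one reports a single probability about $\theta$.

Fix $P_0,\dots,P_N\in\cP$, and let $P_w=P_0+\sum_iw_i(P_i-P_0)$ for $w$ in the open simplex. Write $\lambda_{P_w}(\theta)=\lambda_{P_0}(\theta)+M(\theta)w$, and suppose that $M(\theta)$ has rank $k$ for some $\theta$. Let $\mathcal R$ be the intersection of the row spaces of $M(\theta)$ over all $\theta$ at which the rank is $k$. It consists of the linear functions of $w$ that can be read off from $(\lambda,\theta)$ at all such $\theta$. Let $S$ be the open set of $w$ with $\Theta_{P_w}\ne\emptyset$.

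\begin{thm}\label{single}
Assume Conditions \ref{analytic} and \ref{attain}. Let $T_n\in[0,1]$ be statistics such that $ET_n$ converges to the same limit under all completions of a prior $p$. Then
\begin{equation}\label{flat}
\int (E_{P_w}T_n)\,e^T\nabla\chi(w)\,dw\to0
\end{equation}
for all $e\perp\mathcal R$ and all $\chi\in C_c^\infty(S)$. In particular, if $\mathcal R=\{0\}$ and $T_n\to f(w)$ in $P_w$-probability, then $f$ is almost everywhere constant on each component of $S$.
\end{thm}

\begin{rem}\rm
If $k=1$, then $\mathcal R=\{0\}$ as soon as the entries of $M$ span two dimensions. The same holds in Section \ref{iv} when the columns of $M$ span $V$, because $u^T(\mu-B\theta)=\tilde u^T(\mu-B\theta')$ for all $(\mu,B)$, with $\theta\ne\theta'$, forces $u=\tilde u=0$. In these cases a convergent reported probability can average to its prior value under all completions only if its limit is locally insensitive to the data distribution.
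\end{rem}

We next consider the speed of the failure in Theorem \ref{main}(iii). For the GMM quasi-posterior, define
$$
\pi_n(\eps)=\inf\{\Pi(H):\ H\mbox{ Borel},\ EQ_n(H)\ge1-\eps\mbox{ under some completion}\}.
$$
The {\em bounded linear model} is the model of Section \ref{iv}, with $\cP$ the set of all laws on $[-3k,3k]^{k+2}$ and with the uniform prior on $\Xi=(-3,3)^{k+1}$. Put $\Xi_0=[-1,1]^{k+1}$.

The {\em Kakeya maximal conjecture} in $\R^{k+1}$ concerns the operator that assigns to each direction the supremum of the averages of $|f|$ over tubes of length $1$ and radius $\delta$ in that direction. It asserts that the norm of this operator from $L^{k+1}(\R^{k+1})$ to $L^{k+1}$ of the sphere is $O(\delta^{-\nu})$ for every $\nu>0$.

\begin{thm}\label{rate}
Let $Q_n$ be the GMM quasi-posterior and let $0<\eps<1$.

(i) Assume Conditions \ref{analytic} and \ref{attain}, $\dim V>k$, and $\int_\Theta E_P\|m(W,\theta)\|^2d\theta<\infty$ for each $P\in\cP$. Then $\pi_n(\eps)=O(1/\log n)$ for every prior.

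(ii) In the bounded linear model with $k=1$, $\pi_n(\eps)$ is of exact order $1/\log n$.

(iii) In the bounded linear model with $k\ge1$, the following statement is equivalent to the Kakeya maximal conjecture in $\R^{k+1}$. For every $\nu>0$ there is $C$ such that
\begin{equation}\label{markov}
\Pr\{\xi\in\Xi_0,\ Q_n(H)\ge t\}\le Cn^{\nu}\,\frac{\Pi(H)}{t^{k+1}}+Cn^{-k}
\end{equation}
for all $n$, all completions, all Borel $H\subset\Xi$ and all $0<t\le1$. The statement is false if the exponent $k+1$ is replaced by a smaller one.
\end{thm}

\begin{rem}\rm
A genuine posterior satisfies $\Pr\{Q_n(H)\ge t\}\le\Pi(H)/t$, by Markov's inequality. The conjecture in (iii) is true for $k=1$ (C\'ordoba 1977). A proof for $k=2$ is given in a recent preprint (OpenAI 2026), which none of our arguments use.
\end{rem}

Finally, let
$$
\tilde q_n(\theta)=\int\varphi_n(\bar m(\theta)-\lambda)\,p(\lambda,\theta)\,d\lambda
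$$
be the unnormalized marginal of the GMM quasi-posterior.

\begin{thm}\label{repair}
Suppose $\kappa>0$ satisfies $\Pi(p>\kappa)=1-\alpha$ and $\Pi(p=\kappa)=0$. Let $C_n=\{\theta\in\Theta:\tilde q_n(\theta)>\kappa\}$.

(i) Under every completion, $\Pr(\theta\in C_n)\to1-\alpha$.

(ii) Suppose $\cP$ contains a measurable family $P_a$, $a\in D$, with $\lambda_{P_a}(\theta)=\lambda_*(\theta)+a$. Here $D$ is a bounded Borel set containing $\{\lambda-\lambda_*(\theta):\xi\in\Xi\}$. If measurable regions $C'_n\subset\Theta$ satisfy $\liminf_n\Pr(\theta\in C'_n)\ge1-\alpha$ under every completion, then
$$
\liminf_n\int_DE_{P_a}|C'_n|\,da\ \ge\ |\{p>\kappa\}|\ =\ \lim_n\int_DE_{P_a}|C_n|\,da .
$$
\end{thm}

\begin{rem}\rm
The region $C_n$ has the shape of a highest density region, but its cutoff is fixed before the data are seen. In the limit it discards prior mass $\alpha$ and reports the identification region of what remains. This is close in spirit to the unions of intervals in Conley, Hansen and Rossi (2012). The region can be empty when the data conflict with the prior. Result (ii) uses the identity of Pratt (1961).
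\end{rem}

\section{Proofs}

Positive constants $c$ and $C$ may change from line to line.

\subsection{Proof of Theorem \ref{main}(i).}

Section \ref{verify} shows that $Q_n$ is consistent and satisfies Condition \ref{regular} with $\tau_P=J$. Under any completion, (\ref{reduced}) gives $\phi_P=A(\theta)^{-1}(\lambda-c(\theta))$. Hence $(\phi_P,\theta)$ has the density
$$
J(\theta)\,p(c(\theta)+A(\theta)\phi,\theta).
$$
The limit (\ref{limit}) is therefore the conditional density of $\theta$ given $\phi_P$. Also $\Theta_P\ne\emptyset$ almost surely, since it contains $\theta$. So $U_n$ converges in probability to the conditional distribution function of $\theta_1$ evaluated at $\theta_1$, which is uniform.

Let $f$ be continuous on $\bar\Xi$. By consistency, we may replace $f(\lambda',\theta')$ by $f(\lambda_P(\theta'),\theta')$ in $\int f\,dQ_n$, with an error $o_p(1)$. Thus $\int f\,dQ_n\to E[f(\xi)|\phi_P]$ in probability. By bounded convergence, $EQ_n\to\Pi$ weakly. A finite union of boxes has a $\Pi$-null boundary, and the result follows. Q.E.D.

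\subsection{Construction of the completions.}

\subsubsection{Lines in the plane.}

We draw a line through every point of a square so that, away from their base points, all the lines lie in a small set.

\begin{lem}\label{plane}
Fix $R\ge1$, $0<\eta<1$ and a compact interval $I$ of positive length. There is $C$ with the following property. For each $0<\delta<1/2$ there are a Borel function $\beta:[-R,R]^2\to I$ and a compact set $N\subset\R^2$ such that:

(a) every vertical section of $N$ has length at most $C/\log(1/\delta)$;

(b) if $(s,y)\in[-R,R]^2$, then $N$ contains every $(s',y')$ with
$$
|s'|\le R,\qquad|s'-s|\ge\eta,\qquad|y'-y-\beta(s,y)(s'-s)|\le\delta.
$$
\end{lem}

\noindent{\it Proof.}
Let $M=\lfloor\log_2(1/\delta)\rfloor$. For $e\in\{0,1\}^M$ define
$$
\ell_e(t)=\sum_{i=1}^Me_i2^{-i}c_i(t),\qquad c_i(t)=1-(2-4i/M)t.
$$
Each $\ell_e$ is affine, with slope in $[-2,2]$.

First let $0\le t\le1/4$ and $0\le z\le1/2$. The numbers $c_i=c_i(t)$ are nondecreasing in $i$ and lie in $[1/2,3/2]$. Start from $r_0=z$. Put $e_i=1$ exactly when $r_{i-1}\ge2^{-i}c_i$, and put $r_i=r_{i-1}-e_i2^{-i}c_i$. Since $r_0\le c_1$, induction gives $0\le r_i\le2^{-i}c_i$. Hence
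\begin{equation}\label{cover}
|z-\ell_e(t)|\le2^{1-M}.
\end{equation}

Next let $1\le|t|\le R'=2(2R+1)/\eta$. Then $c_i(t)=4t(i-\iota)/M$, where $\iota=M(2-1/t)/4\in[M/4,3M/4]$. With $i_0=\lfloor\iota\rfloor$,
$$
\sum_{i>i_0}2^{-i}|c_i(t)|\le\frac{4R'}M\,2^{-i_0}\sum_{l\ge1}l2^{-l}=\frac{8R'}M\,2^{-i_0}.
$$
So the values $\ell_e(t)$ lie in $2^{i_0}$ intervals of length $16R'2^{-i_0}/M$. For any fixed $C_1$, their $C_12^{-M}$-neighborhood has length at most
\begin{equation}\label{squeeze}
16R'/M+2C_12^{-M/4}\le C/M.
\end{equation}

Let $\bar b$ be the midpoint of $I$ and let $h=\eta|I|/8$. The affine maps
$$
(t,z)\mapsto(s_0+\eta t/2,\ y_0+\bar b\eta t/2+hz)
$$
send each $\ell_e$ to a line with slope in $I$. Choose finitely many of them, independently of $\delta$ and with $|s_0|\le R+1$, so that the images of $[0,1/4]\times[0,1/2]$ cover $[-R,R]^2$. For a point $(s,y)$, take the first image that contains it. Let $\beta(s,y)$ be the slope of the image of the line found in (\ref{cover}).

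Put $C_1=2+1/h$, and let $N$ be the union of the images of
$$
\{(t,z):1\le|t|\le R',\ \min_e|z-\ell_e(t)|\le C_12^{-M}\}.
$$
Then (a) follows from (\ref{squeeze}). In (b), the preimage $(t',z')$ of $(s',y')$ has $|t'-t|\ge2$, so $1\le|t'|\le R'$. By (\ref{cover}), $|z'-\ell_e(t')|\le2^{1-M}+\delta/h\le C_12^{-M}$. Q.E.D.

\subsubsection{From moment functions to lines.}\label{charts}

Fix $\xi_0=(\lambda_0,\theta_0)\in\Xi$. By Condition \ref{attain}, there are $P_0,\dots,P_k\in\cP$ such that $\lambda_0$ is interior to the simplex with vertices $\lambda_{P_i}(\theta_0)$. Let $A(\theta)$ have the columns $\lambda_{P_i}(\theta)-\lambda_{P_0}(\theta)$. Its determinant is analytic and nonzero at $\theta_0$, so it vanishes only on a null set. Off that set, put
$$
y(\xi)=A(\theta)^{-1}(\lambda-\lambda_{P_0}(\theta)).
$$
For $\xi$ near $\xi_0$, the law $P_0+\sum_iy_i(\xi)(P_i-P_0)$ belongs to $\cP$ and satisfies the moment condition at $\xi$. A countable cover of $\Xi$ thus gives a measurable choice of $P$ for every $\xi$. We call it the {\em default rule}. It exists whatever the dimension of $V$.

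Now assume $\dim V>k$. Choose $P_{k+1}$ so that the function $\lambda_{P_{k+1}}-\lambda_{P_0}$ is not a constant linear combination of the columns of $A$. Then
$$
v(\theta)=A(\theta)^{-1}(\lambda_{P_{k+1}}(\theta)-\lambda_{P_0}(\theta))
$$
has a nonconstant coordinate $s=v_j$. As $s$ is a ratio of analytic functions, all its level sets are null. Define
$$
P_{a,b}=P_0+\sum_{i=1}^ka_i(P_i-P_0)+b(P_{k+1}-P_0).
$$
The moment condition for $P_{a,b}$ at $\xi$ reads
\begin{equation}\label{line}
y(\xi)=a+b\,v(\theta).
\end{equation}
So the map $F(\xi)=(s(\theta),y_j(\xi))$ sends the graph of $\lambda_{P_{a,b}}$ into a straight line of slope $b$.

Take a small closed ball around $\xi_0$ on which $A$ is invertible, and take $I=[b_0,2b_0]$ with $b_0>0$ small. For $\xi$ in the ball and $b\in I$, solve (\ref{line}) for $a$. The weights $(a,b)$ then stay in a compact subset of the open simplex. We call this collection of objects a {\em chart}.

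Given a compact set $\Xi_1\subset\Xi$, partition it into finitely many Borel sets, each contained in the ball of one chart. The laws $P_{a,b}$ just described form finitely many compact families of mixtures. By equicontinuity there is $\rho>0$ such that, for $\xi\in\Xi_1$ and any such $P$ satisfying the moment condition at $\xi$,
\begin{equation}\label{inside}
\|\theta'-\theta\|\le\rho,\quad\|\lambda'-\lambda_P(\theta')\|\le\rho\quad\Longrightarrow\quad\xi'\in\Xi.
\end{equation}

For $0<\eta<1$ and $\xi\in\Xi_1$, define
\begin{align*}
B_\eta&=\{\theta'\in\bar\Theta:|\det A(\theta')|<\eta\mbox{ in some chart}\},\\
D_\eta(\xi)&=\{\theta'\in\bar\Theta\setminus B_\eta:|s(\theta')-s(\theta)|<\eta\},
\end{align*}
where $s$ belongs to the chart of $\xi$. Also define
$$
\gamma(\eta)=|\bar B_\eta|+\max_{\rm charts}\ \sup_{t\in\R}\big|\{\theta\in\bar\Theta:\det A(\theta)\ne0,\ |s(\theta)-t|<\eta\}\big|.
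$$
The image under $s$ of Lebesgue measure on $\bar\Theta$ is finite and has no atoms. Hence $\gamma(\eta)\to0$ as $\eta\downarrow0$.

\begin{lem}\label{select}
Fix $\Xi_1$ and $\eta$. For all small $\delta>0$ there is, in each chart, a Borel function $\beta$ with values in $I$ that has the following property. For $\omega\in[0,1]^2$ and $\xi\in\Xi_1$, put
\begin{equation}\label{rule}
b=\beta(F(\xi)-\omega),\qquad a=y(\xi)-b\,v(\theta),\qquad P=P_{a,b}.
\end{equation}
Then there is a compact set $H_\omega\subset\bar\Xi$, not depending on $\xi$, such that:

(a) for each $\theta'$, $|\{\lambda':\xi'\in H_\omega\}|\le C_\eta/\log(1/\delta)$, with $C_\eta$ free of $\delta$, $\omega$ and $\theta'$;

(b) $H_\omega$ contains every $\xi'\in\bar\Xi$ with $\theta'\notin B_\eta\cup D_\eta(\xi)$ and $\|\lambda'-\lambda_P(\theta')\|\le\delta$.
\end{lem}

\noindent{\it Proof.}
Choose $R$ so that, in every chart, $R-1$ bounds $\|F\|$ on the ball, and bounds $|s|$ and $\|A^{-1}\|$ on $\bar\Theta\setminus B_\eta$. Apply Lemma \ref{plane} in each chart, with $R\delta$ in place of $\delta$. Let
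$$
H_\omega=\bigcup_{\rm charts}\{\xi'\in\bar\Xi:\theta'\notin B_\eta,\ F(\xi')-\omega\in N\}.
$$
For fixed $\theta'$, the function $y_j(\xi')$ is affine in $\lambda'$, and its gradient has norm at least $1/\|A(\theta')\|\ge c$. Since $\Lambda$ is bounded, (a) follows from Lemma \ref{plane}(a). For $\xi'$ as in (b),
$$
y(\xi')-y(\xi)-b\{v(\theta')-v(\theta)\}=A(\theta')^{-1}\{\lambda'-\lambda_P(\theta')\}.
$$
The $j$th coordinate is at most $R\delta$ in absolute value, and $|s(\theta')-s(\theta)|\ge\eta$. So Lemma \ref{plane}(b) gives $F(\xi')-\omega\in N$. Q.E.D.

\medskip
Using (\ref{rule}) on $\Xi_1$ and the default rule elsewhere defines a completion of any prior. We denote it by $\mathcal K_\omega$.

\subsection{Proof of Theorem \ref{main}(ii).}

Translate $\theta_1$ so that it is nonnegative on $\bar\Theta$. Choose $\Xi_1$ with $\Pi(\Xi_1)>1-\eps$, and use the completion $\mathcal K_0$. By Condition \ref{regular}, $c\le\tau_P\le C$ for all laws used on $\Xi_1$. These constants, and $\rho$ in (\ref{inside}), do not depend on $\eta$ or $\delta$.

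The cap
$$
G(\theta)=\{\theta':\|\theta'-\theta\|\le\rho,\ \theta'_1\ge\theta_1+\rho/2\}
$$
has a positive volume that does not depend on $\theta$. Fix $\eta$ so that $\gamma(\eta)$ is less than half of this volume.

There is a smooth $\chi:\R^{k+d}\to[0,1]$, equal to $1$ on $H_0$, such that
$$
\sup_\theta\int\chi(\lambda,\theta)\,d\lambda\le2C_\eta/\log(1/\delta).
$$
To see this, consider the closed neighborhoods of the compact set $H_0$. The measures of their sections are upper semicontinuous in $\theta$ and decrease to those of $H_0$. By compactness, they are all below the displayed bound for a small enough neighborhood. Take $\chi$ supported in that neighborhood.

For $K>0$, define on $\Xi$
$$
f=p\,\{1+\chi\,(e^{K\theta_1}-1)\},\qquad
h(\theta)=\frac{\int_\Lambda p(\lambda,\theta)\,d\lambda}{\int_\Lambda f(\lambda,\theta)\,d\lambda},\qquad p^*=hf.
$$
Then $p^*$ is a prior with the same $\theta$-marginal as $p$. For fixed $K$, as $\delta\downarrow0$, we have $h\to1$ uniformly on $\Theta$ and $\|p^*-p\|_{L^r}\to0$.

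Suppose $1/2\le h\le2$ on $\Theta$, and let $\xi\in\Xi_1$. Given $\xi$, Condition \ref{regular} shows that $U_n$ converges in probability to
$$
u(\xi)=\frac{\int_{\theta'_1\le\theta_1}\tau_P(\theta')\,p^*(\lambda_P(\theta'),\theta')\,d\theta'}
{\int\tau_P(\theta')\,p^*(\lambda_P(\theta'),\theta')\,d\theta'}.
$$
The numerator is at most $Ce^{K\theta_1}$. For $\theta'\in G(\theta)\setminus(B_\eta\cup D_\eta(\xi))$, the point $(\lambda_P(\theta'),\theta')$ lies in $\Xi$ by (\ref{inside}), and in $H_0$ by Lemma \ref{select}(b). There $\chi=1$. So the denominator is at least $ce^{K(\theta_1+\rho/2)}$. Therefore
$$
u(\xi)\le Ce^{-K\rho/2},
$$
with $C$ independent of $K$ and $\delta$.

Choose $K$ to make this bound less than $\eps$. Then choose $\delta$ so small that $1/2\le h\le2$, $\|p^*-p\|_{L^r}<\eps$ and $\int_{\Xi_1}p^*>1-\eps$. With $\xi$ drawn from $p^*$, we obtain $\liminf_n\Pr(U_n<\eps)\ge\int_{\Xi_1}p^*>1-\eps$. Q.E.D.

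\subsection{Proof of Theorem \ref{main}(iii).}

A general procedure might recognize the rule (\ref{rule}) and put its mass on $D_\eta(\xi)$. We use the translation $\omega$ to prevent this.

Choose $\Xi_1$ with $\Pi(\Xi_1)>1-\eps/2$. Let $\omega$ be uniform on $[0,1]^2$ and independent of $\xi\sim\Pi$. Consider the event that $\xi$ belongs to a given piece of the partition of $\Xi_1$, and put $z=F(\xi)-\omega$. On this event, $(\xi,z)$ has a subprobability density bounded by $\sup p$.

For fixed $(\theta,z)$, the change of variable
$$
\lambda=\lambda_{P_0}(\theta)+A(\theta)\{a+\beta(z)v(\theta)\}
$$
has Jacobian $|\det A(\theta)|\le C$. So $(\theta,a,z)$ has a bounded density on a bounded set, and neither bound depends on $\eta$ or $\delta$. The data law $P_{a,\beta(z)}$ depends only on $(a,z)$. We may therefore integrate over $\theta$ first, holding $a$, $z$, the data and a draw $\xi'$ from $Q_n$ fixed. The set of $\theta$ for which $\theta'\in D_\eta(\xi)$ has measure at most $\gamma(\eta)$. Summing over the charts gives, for every $n$,
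\begin{equation}\label{hide}
\int_{[0,1]^2}E_\omega\big[I(\xi\in\Xi_1)\,Q_n\{\theta'\in D_\eta(\xi)\}\big]\,d\omega\le C\gamma(\eta),
\end{equation}
where $E_\omega$ refers to $\mathcal K_\omega$.

Choose $\eta$ so that both the right side of (\ref{hide}) and $\Pi(\bar\Lambda\times\bar B_\eta)$ are less than $\eps/2$. By Lemma \ref{select}(a), choose $\delta$ so that $\Pi(H_\omega)<\eps/2$ for all $\omega$. By Fatou's lemma, there is an $\omega$ at which the integrand in (\ref{hide}) has lower limit less than $\eps/2$. Fix this $\omega$.

The compact set $H_\omega\cup(\bar\Lambda\times\bar B_\eta)$ has prior probability less than $\eps$. It is therefore contained in a finite union of boxes $H$ with $\Pi(H)<\eps$. For $\xi\in\Xi_1$, Lemma \ref{select}(b) gives
$$
1-Q_n(H)\le Q_n\{\theta'\in D_\eta(\xi)\}+Q_n\{\|\lambda'-\lambda_P(\theta')\|>\delta\}.
$$
The last term tends to zero in mean, by consistency and bounded convergence. Hence $\liminf_nE_\omega[1-Q_n(H)]<\eps$. Q.E.D.

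\subsection{Proof of Theorem \ref{single}.}

Fix $w_0\in S$. The set $\Theta_{P_{w_0}}$ is open, and by analyticity $M(\theta)$ has rank $k$ for almost all $\theta$. So there are open balls $D\ni w_0$ and $G\subset\Theta$ such that, on their closures, $w\in S$, $M(\theta)$ has rank $k$ and $(\lambda_{P_w}(\theta),\theta)\in\Xi$.

Let $e(\theta)$ be the orthogonal projection of a fixed vector onto $\ker M(\theta)$. Take $\chi\in C_c^\infty(D)$ and $\psi\in C_c^\infty(G)$. For small $\eta>0$, the two functions
$$
\eta\,\{1\pm\eta\,\psi(\theta)\,e(\theta)^T\nabla\chi(w)\},\qquad(w,\theta)\in D\times G,
$$
are positive. The perturbation integrates to zero along each line in the direction $e(\theta)$, and $\lambda_{P_w}(\theta)$ is constant on such a line. The two measures with these densities therefore have the same image under $(w,\theta)\mapsto(\lambda_{P_w}(\theta),\theta)$. This image is carried by $\Xi$ and has density at most $C\eta$, which is below $p$ for small $\eta$.

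Use $P=P_w$ on this part of the prior mass, and the default rule on the remainder. This gives two completions of $p$. Subtracting their values of $ET_n$ proves (\ref{flat}) for $\chi\in C_c^\infty(D)$ and $e=\int\psi(\theta)e(\theta)\,d\theta$.

The vectors $e$ for which (\ref{flat}) holds for all such $\chi$ form a linear subspace of $\R^N$. Letting $\psi$ concentrate, we see that it contains $\ker M(\theta)$ for every $\theta\in G$. So it contains the orthogonal complement of the intersection of the row spaces over $G$. That intersection is $\mathcal R$. Indeed, where the rank is $k$, a vector is in the row space exactly when all $(k+1)$-minors of the augmented matrix vanish, and these minors are analytic.

A partition of unity gives (\ref{flat}) on $S$. For the last assertion, bounded convergence shows that $f$ has distributional gradient zero. Q.E.D.

\subsection{Proof of Theorem \ref{rate}.}

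\subsubsection{Proof of result (i).}

Choose $\Xi_1$ with $\Pi(\Xi_1)>1-\eps/2$. Put $\delta=K/\sqrt n$, and use $\mathcal K_0$. For $\xi\in\Xi_1$, let
$$
\Delta_n=\int_\Theta\int_{\|\lambda'-\lambda_P(\theta')\|>\delta}\varphi_n(\bar m(\theta')-\lambda')\,d\lambda'\,d\theta'.
$$
The laws used on $\Xi_1$ are mixtures of finitely many fixed laws. So Chebyshev's inequality gives
$$
E_P\Delta_n\le\delta^{-2}\int_\Theta\{E_P\|\bar m(\theta')-\lambda_P(\theta')\|^2+k/n\}\,d\theta'\le CK^{-2}.
$$
Let $v_\rho$ be the volume of a ball of radius $\rho$ in $\R^d$. Once $\delta\le\rho$, (\ref{inside}) shows that the normalizing constant of $Q_n$ is at least $c(v_\rho-\Delta_n)$. The event $\Delta_n>v_\rho/2$ has probability at most $CK^{-2}$. Consequently, for every Borel $G\subset\Xi$,
\begin{equation}\label{tube}
E_PQ_n(G)\le CK^{-2}+C\,E_P\int_{G\cap\{\|\lambda'-\lambda_P(\theta')\|\le\delta\}}\varphi_n(\bar m(\theta')-\lambda')\,d\xi',
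\end{equation}
with $C$ independent of $\eta$, $K$ and $n$.

Take $G=\Xi\setminus H_0$. By Lemma \ref{select}(b), the integral involves only $\theta'\in B_\eta\cup D_\eta(\xi)$, so it is at most $\gamma(\eta)$. Fix $K$ and $\eta$ so that the right side of (\ref{tube}) is below $\eps/2$. Then $EQ_n(H_0)\ge1-\eps$ for large $n$, while $\Pi(H_0)\le C/\log(\sqrt n/K)$ by Lemma \ref{select}(a). Q.E.D.

\subsubsection{Proof of result (ii).}

The Nikodym maximal function $\cN_\delta f(x)$ is the supremum of the averages of $|f|$ over open tubes of length $1$ and radius $\delta$ that contain $x$. We use two published results.

\medskip
(N1) In $\R^2$, $\|\cN_\delta f\|_2\le C\{\log(1/\delta)\}^{1/2}\|f\|_2$ for $\delta<1/2$ (C\'ordoba 1977).

(N2) The Kakeya maximal conjecture in $\R^{k+1}$ holds if and only if $\|\cN_\delta f\|_{k+1}\le C_\nu\delta^{-\nu}\|f\|_{k+1}$ for all $\nu>0$ (Tao 1999; see also Mattila 2015, Chapter 22).

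\medskip\noindent
By scaling, these bounds also apply to tubes of any fixed length. Write $\cN'_\delta$ for the maximal function over tubes of radius $3\delta$ and of a sufficiently large fixed length.

In the bounded linear model, the slopes $B$ and the second moments are uniformly bounded. So (\ref{inside}) and (\ref{tube}) hold for every compact $\Xi_1\subset\Xi$, uniformly over all $P$ satisfying the moment condition at a point $\xi\in\Xi_1$. The graph of $\lambda_P$ is a line through $\xi$. Hence
\begin{equation}\label{maximal}
|H\cap\{\|\lambda'-\lambda_P(\theta')\|\le2\delta\}|\le C\delta^k\,\cN'_\delta I_H(\xi),\qquad H\subset\Xi.
\end{equation}

Let $k=1$, and suppose $EQ_n(H)\ge1-\eps$ under some completion. Choose $\Xi_1$ with $\Pi(\Xi\setminus\Xi_1)\le(1-\eps)/3$. Then choose $K$ so that the first term in (\ref{tube}) is at most $(1-\eps)/3$. Since $\varphi_n\le\sqrt n$, (\ref{tube}), (\ref{maximal}) and (N1) give
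$$
(1-\eps)/3\le CK\int_{\Xi_1}\cN'_\delta I_H(\xi)\,d\xi\le CK\sqrt{|H|\log n}.
$$
Thus $\Pi(H)\ge c/\log n$ for large $n$. The upper bound is result (i). Q.E.D.

\subsubsection{Proof of result (iii).}

Assume the conjecture. It suffices to treat large $n$. Put $\delta=K\sqrt{\log n/n}$, with $K$ a large constant, and let $\xi\in\Xi_0$. By Hoeffding's inequality, outside an event of probability $Cn^{-k}$,
$$
\sup_{|\theta'|\le3}\|\bar m(\theta')-\lambda_P(\theta')\|\le\delta.
$$
The normalizing constant of $Q_n$ is then at least $c$. Moreover, $\varphi_n(\bar m(\theta')-\lambda')$ is always at most $n^{k/2}$, and it is at most $1$ when $\|\lambda'-\lambda_P(\theta')\|>2\delta$. By (\ref{maximal}),
$$
Q_n(H)\le C|H|+C(\log n)^{k/2}\,\cN'_\delta I_H(\xi).
$$
The right side depends on $\xi$ only. By (N2), the integral of its $(k+1)$th power over $\Xi_0$ is at most $C_\nu n^\nu|H|$. Markov's inequality gives (\ref{markov}).

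Conversely, assume (\ref{markov}). Let $\delta<1/4$, $0<t<1$ and $H\subset\Xi$. Consider the tubes of length $1$ and radius $\delta$ that make an angle of at most $\pi/4$ with the $\theta$-axis and in which $H$ has density greater than $t$. Let $G$ be the part of $\Xi_0$ that they cover. Countably many of them suffice, so we can measurably assign to each $\xi\in G$ one such tube containing it.

For $\xi\in G$, choose $P$ so that the graph of $\lambda_P$ is the line through $\xi$ parallel to that tube. This is possible by Section \ref{verify}. Use the default rule elsewhere. Every point of the tube satisfies $\|\lambda'-\lambda_P(\theta')\|\le3\delta$.

Let $n=\lceil\delta^{-2}\rceil$. By Chebyshev's inequality, $\sup_{|\theta'|\le3}\|\bar m-\lambda_P\|\le C\delta$ with probability at least $1/2$. On that event, $\varphi_n(\bar m(\theta')-\lambda')\ge c\delta^{-k}$ throughout the tube. The normalizing constant is bounded above, so $Q_n(H)\ge ct$. We have shown that
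\begin{equation}\label{reverse}
\Pr\{\xi\in\Xi_0,\ Q_n(H)\ge ct\}\ge c|G|.
\end{equation}
If $G$ is nonempty, then $|H|\ge ct\delta^k$, so the term $Cn^{-k}$ in (\ref{markov}) can be absorbed in the first term. Thus
$$
|G|\le C_\nu\,\delta^{-2\nu}\,t^{-(k+1)}|H|.
$$

Tile $\R^{k+1}$ by translates of $\Xi_0$. A tube that meets a tile lies in the corresponding translate of $\Xi$, and these translates have bounded overlap. Finitely many rotations cover all directions. It follows that
$$
|\{\cN_\delta I_H>t\}|\le C_\nu\,\delta^{-2\nu}\,t^{-(k+1)}|H|
$$
for every Borel $H\subset\R^{k+1}$.

Marcinkiewicz interpolation with the trivial $L^\infty$ bound gives an $L^r$ norm of at most $C_{r,\nu}\delta^{-2\nu}$, for every $r>k+1$. Interpolate once more with the trivial $L^1$ bound $C\delta^{-k}$, and take $r$ close to $k+1$ and $\nu$ small. This gives the bound in (N2), and hence the conjecture.

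Finally, let $H$ be the ball of radius $\delta$ at the origin, and let $t=c\delta$ with $c$ small. Then $G$ contains a fixed piece of a cone, so the left side of (\ref{reverse}) stays bounded away from zero. But $\Pi(H)\le C\delta^{k+1}$. With an exponent smaller than $k+1$ and a small $\nu$, the right side of (\ref{markov}) would tend to zero. Q.E.D.

\subsection{Proof of Theorem \ref{repair}.}

For a standard normal vector $\zeta$, we have $\tilde q_n(\theta)=E_\zeta\,p(\bar m(\theta)+\zeta/\sqrt n,\theta)$. By the law of large numbers,
\begin{equation}\label{point}
\tilde q_n(\theta)\to p(\lambda_P(\theta),\theta)\quad\mbox{in $P$-probability, whenever }\lambda_P(\theta)\notin\partial\Lambda.
\end{equation}
At the true $\theta$ the limit is $p(\xi)$, whatever the completion. This proves (i).

For (ii), let $\psi_n(\xi)$ be the probability that $\theta\in C'_n$ under $P_a$, where $a=\lambda-\lambda_*(\theta)$. Put $\psi_n=0$ if $a\notin D$. By Fubini's theorem, $\int_DE_{P_a}|C'_n|\,da=\int\psi_n\,d\xi$. The rule $\xi\mapsto P_a$ is a completion, so $\liminf_n\int\psi_np\,d\xi\ge1-\alpha$. Integrating the inequality $\{\psi_n-I(p>\kappa)\}(\kappa-p)\ge0$ gives
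$$
\kappa\Big(\int\psi_n\,d\xi-|\{p>\kappa\}|\Big)\ge\int\psi_np\,d\xi-(1-\alpha).
$$
This proves the lower bound. For $C'_n=C_n$, (\ref{point}) gives $\psi_n\to I(p>\kappa)$ almost everywhere on a set of finite measure, which proves the equality. Q.E.D.

\section{Regularity conditions for GMM and for the examples}\label{verify}

Condition \ref{regular} and consistency: We follow the dominated convergence argument of Jiang (2017). Suppose $\Theta_P\ne\emptyset$. Each facet of $\Lambda$ is given by an affine function. Its composition with $\lambda_P$ is analytic and not identically zero. So (\ref{point}) holds for almost all $\theta$. Since $\tilde q_n\le\sup p$,
$$
E_P\int_\Theta|\tilde q_n(\theta)-p(\lambda_P(\theta),\theta)|\,d\theta\to0.
$$
The limit has a positive integral, because $\Theta_P$ is open. This gives Condition \ref{regular} with $\tau_P=1$. In the same way, the unnormalized mass of $\{\|\lambda-\lambda_P(\theta)\|>\delta\}$ tends to zero, which gives consistency. Multiplication by $J$ only changes $\tau_P$ to $J$.

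Condition \ref{analytic}: In the quantile example, let $\cP$ consist of finite mixtures of laws under which $X$, $Z$ and $U-L$ are constant and $U$ is normal with variance one. In the other examples, take all compactly supported laws that respect the stated support restrictions.

Condition \ref{attain}: For rounded data, any mean is attained by a law on two consecutive integers. In Section \ref{iv}, choose an index $j$ uniformly from $1,\dots,k$. Let $Z$ be $3k$ times the $j$th unit vector, and let $(Y,X)=(\mu_j,B_j)/3$. This attains any $(\mu,B)$. It belongs to the bounded linear model when all entries are at most $6$ in absolute value, which covers the lines used in the proof of Theorem \ref{rate}.

In the remaining examples, take $X=0$. For the two mean regressions, a point mass then attains any admissible $\lambda$. For the quantile regression, take $Z=z$ large. Choose the mean of $U$ and the width $U-L$ so that $P(U\le0)=q-\lambda_1/z$ and $P(L\le0<U)=\lambda_2/z$.

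Dimension of $V$: In every example except rounded data, the laws with $X=0$ show that $V$ contains all constant functions. Laws with $X\ne0$ give a nonconstant function, so $\dim V>k$. In the quantile example $V$ is infinite dimensional, since distinct translates of the normal distribution function are linearly independent. Adding moments cannot lower this dimension.

\section{Discussions}

Under point identification, a moment-based quasi-posterior can be justified without a prior for the rest of the data distribution. Within the class of partially identified models studied here, this remains possible exactly when the parameters that carry the prior determine the population moment function. Otherwise the limit (\ref{limit}) still exists, but reading it as a posterior requires a further assumption, such as the independence of $B$ and $(\lambda,\theta)$ in Section \ref{iv}. An analyst can state such an assumption, extend the prior to the whole moment function, or report the regions of Theorem \ref{repair}.

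The negative results concern worst cases over completions. They do not say that a particular application is badly calibrated. The prior in Theorem \ref{main}(ii) is close to the given one in $L^r$, and we do not claim uniform closeness. Theorem \ref{rate}(ii) shows that the extreme behavior in Theorem \ref{main}(iii) can develop very slowly, although the calculation in Section \ref{iv} shows that large errors need no unusual prior. Theorem \ref{rate}(iii) is an equivalence and proves no new case of the Kakeya conjecture. Finally, we have assumed that $\Lambda$ has an interior. Models that combine exact moment equalities with slack parameters are not covered.

\end{document}
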